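# An Optimal Vocabulary-Uniform Law for Corpus-Sampling Disagreement in Masked Text Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we predict the disagreement between predictors fitted to two independent corpora when many contexts occur only a few times? For a smoothed lag-count reconstructor, Krishna (2026) proved a first-order formula with remainder $o(1/n)$ at corpus size $n$. That result assumes a fixed vocabulary, positive context probabilities, and bounded source lengths. We give an explicit compound Poisson formula with a finite-sample error bound, in which one moment condition replaces all three assumptions. For bounded sources over $K$ tokens, the worst-case error of the first-order formula has order $\min\{K,n\}/n$. Ours has order $\min\{K,n\}/n^2$, and no formula based on the distribution of complete-source counts does better. At a fixed vocabulary, we show that the original remainder needs only a finite second moment of source length. A third moment improves it to $O(n^{-2})$ and is necessary for that rate in general. Finally, for independent tokens with Zipf frequencies, the first-order formula overshoots by an explicit factor that persists as $n\to\infty$, while the new formula is asymptotically exact.

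## 1 Introduction and Related Work

Two corpora collected from one population give two different predictors. The expected squared distance between their outputs measures how reproducible a prediction is. Krishna (2026) studied this quantity for a reconstructor that fills in hidden tokens from smoothed token-pair counts. The main theorem of that paper, its Proposition 1, expresses the disagreement through the first-order influence of a single source document.

That theorem applies once every queried context has been seen many times. Text is often far from this limit, because a larger corpus brings in new rare contexts. Krishna lists the lack of a uniform guarantee for sparse rows and growing vocabularies as a limitation, and finds by simulation that linearization overshoots.

Two things make a uniform result difficult. A smoothed ratio with a small count is far from linear, so it cannot be replaced by its derivative. The corpus also stops at a fixed number of chunks, which couples all rows through the source lengths and cuts the last source. We keep the ratio intact and approximate the sampling scheme instead, by drawing a Poisson number of complete sources. The main work is to show that this change costs only a factor $1/n$ on the natural variance scale, for rare and frequent rows simultaneously.

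**Contributions.** **(1)** We derive a *Poisson source law* and bound its error at every corpus size, uniformly over finite and countable vocabularies (Proposition 1). Sources may have unbounded length and arbitrary internal dependence. The same proposition bounds the error of the first-order law and contains Krishna's theorem as a special case. Under a nondegeneracy condition, the new law has relative error $O(1/n)$ for bounded sources (Proposition 2).

**(2)** We determine the worst-case error of both laws (Proposition 3). The new law gains a factor of $n$, and its rate is optimal among all formulas that use complete-source counts.

**(3)** We show that the first-order law is inconsistent under Zipf frequencies and compute its limiting overshoot (Proposition 4). Its restriction to frequent contexts therefore cannot be removed by a better proof.

**Related work.** The model, the variance identity (3), and the first-order law are due to Krishna (2026). Poissonization is classical in occupancy problems (Karlin, 1967). Gnedin et al. (2007, Lemma 1) bound its effect on the means and variances of occupancy counts from independent tokens. Eriksson (2026) uses a Poisson number of set-valued observations to predict unseen species. Hutter (2021) and Shang (2026) obtain error rates under Zipf laws for memorization and for additive smoothing. These works do not treat dependent ratios at a fixed chunk budget.

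A corpus with a chunk budget is a renewal-reward process. Brown and Solomon (1975) and Patch et al. (2015) expand the covariance of accumulated rewards to second order. Glynn and Heidelberger (1990) and Awad and Glynn (2007) expand the bias and mean squared error of estimators computed within a time budget. These expansions fix the reward distribution, so they exclude rows whose probability shrinks with $n$. Blanchet and Glynn (2007) and Tsirelson (2013) prove renewal theorems that are uniform over families of distributions. We need a different estimate, which also covers nearly periodic source lengths.

Our proof adapts the replacement method of Lindeberg (1922). It also uses the Laplace representation of negative moments (Cressie et al., 1981), the renewal argument of Erdős et al. (1949), and a lemma of Spijker (1991).

## 2 Reconstructor

We use Krishna's model with a vocabulary of size $K\le\infty$. A *source* is an ordered list of $T\ge1$ chunks, each containing $L$ tokens. Sources are iid. A corpus of size $n$ consists of the first $n$ chunks of the concatenated sources.

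**Lag counts.** Fix $1\le R<L$. A *row* is a pair $r=(\delta,b)$, where $0<|\delta|\le R$ and $b$ is a token. For a complete source, $S_r(a)$ counts the occurrences of token $a$ at offset $\delta$ from token $b$ within a chunk. The row totals $Y_r=\sum_aS_r(a)$ satisfy

$$
\sum_bY_{(\delta,b)}=(L-|\delta|)\,T. \tag{1}
$$

Let $\mathbf N_r$ be the corresponding count vector for a corpus, and let $N_r$ be its total.

**Queries.** An evaluation chunk $X=(X_0,\ldots,X_{L-1})$ is independent of the corpora. Each position is hidden independently with probability $q$, giving a hidden set $H$. For $i\in H$, let $\mathcal A_i$ contain the offsets $0<|\delta|\le R$ for which $i-\delta$ is a visible position. The *query* at $i$ is the set of rows $Q_i=\{(\delta,X_{i-\delta}):\delta\in\mathcal A_i\}$.

Fix a unigram distribution $p$, a smoothing constant $\alpha>0$, and weights with $|w_{\delta,\mathcal A}|\le\bar w$. A row $r=(\delta,b)\in Q_i$ has weight $w_r=w_{\delta,\mathcal A_i}$. The reconstructor is

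$$
\widehat P_r=\frac{\mathbf N_r+\alpha p}{N_r+\alpha},
\qquad
\widehat f_Q=p+\sum_{r\in Q}w_r(\widehat P_r-p). \tag{2}
$$

We write $\mathbb E_Q\,u(Q)=\mathbb E\big[\max\{1,|H|\}^{-1}\sum_{i\in H}u(Q_i)\big]$ for the average over queries.

**Disagreement.** Let $\|\cdot\|$ be the Euclidean norm, and put $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. For independent corpora A and B of size $n$, the target is

$$
\mathfrak D_n=\mathbb E_Q\,\mathbb E\|\widehat f^{\,A}_Q-\widehat f^{\,B}_Q\|^2=2\,\mathbb E_Q\operatorname{Var}\widehat f_Q. \tag{3}
$$

Set

$$
\tau=\mathbb ET,\qquad G_n=n/\tau,\qquad B_r=G_n\mathbb EY_r,\qquad D_r=B_r+\alpha .
$$

Thus $B_r\le Ln$ is the nominal count of row $r$. The distribution of $X$ is arbitrary unless stated otherwise. We call evaluation *matched* if $\Pr(X=x)$ equals the expected number of copies of $x$ in a source, divided by $\tau$.

## 3 Disagreement Laws and Uniform Error Bounds

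### 3.1 The first-order law

Let $P_r=(G_n\mathbb ES_r+\alpha p)/D_r$. In our notation, Krishna's source law is

$$
\mathfrak D_n^{\rm lin}=2G_n\,\mathbb E_Q\,\mathbb E\Big\|\sum_{r\in Q}w_r\dot P_r\Big\|^2,
\qquad
\dot P_r=\frac{S_r-Y_rP_r-(T/\tau)\,\mathbb E[S_r-Y_rP_r]}{D_r}. \tag{4}
$$

Krishna proves that $\mathfrak D_n=\mathfrak D_n^{\rm lin}+o(n^{-1})$ for a fixed population with $K<\infty$, $T\le T_{\max}$, and $\mathbb EY_r>0$ for all queried rows.

### 3.2 The Poisson source law

Put $W_r=S_r-Y_rp$. For rows $r,r'$ and $u,v\ge0$, let $\zeta=e^{-uY_r-vY_{r'}}$. Define

$$
\begin{aligned}
\mu_r&=G_n\int_0^\infty e^{-\alpha u-G_n\mathbb E[1-e^{-uY_r}]}\;\mathbb E[e^{-uY_r}W_r]\,du,\\
c_n(r,r')&=\int_0^\infty\!\!\int_0^\infty e^{-\alpha(u+v)-G_n\mathbb E[1-\zeta]}
\Big\{G_n\mathbb E[\zeta\langle W_r,W_{r'}\rangle]\\
&\qquad\qquad+G_n^2\big\langle\mathbb E[\zeta W_r],\mathbb E[\zeta W_{r'}]\big\rangle\Big\}\,du\,dv-\langle\mu_r,\mu_{r'}\rangle .
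\end{aligned} \tag{5}
$$

The Poisson source law is

$$
\mathfrak D_n^{\rm poi}=2\,\mathbb E_Q\sum_{r,r'\in Q}w_rw_{r'}\,c_n(r,r'). \tag{6}
$$

As in (4), each expectation in (5) is over a single source. Appendix A shows that (6) is the exact disagreement for corpora made of a $\operatorname{Poisson}(G_n)$ number of complete sources.

### 3.3 Error bounds at every corpus size

We assume that $\tau<\infty$ and that, for some $\Lambda<\infty$,

$$
\mathbb E[TY_r]\le\Lambda\,\mathbb EY_r\qquad\text{for every row }r. \tag{7}
$$

In words, the source containing a typical occurrence of any context has mean length at most $\Lambda$. Define

$$
\lambda_n=\sup_{r:\,\mathbb EY_r>0}\frac{\mathbb E[T(T\wedge n)Y_r]}{\mathbb EY_r},
\qquad
\mathcal E_n=\mathbb E_Q\sum_{r\in Q}\frac{B_r}{D_r^2},
\qquad
\mathcal E_n'=\mathbb E_Q\sum_{r\in Q}\frac{B_r}{D_r^3}. \tag{8}
$$

We always have $1\le\lambda_n\le\Lambda n$. If $T\le T_{\max}$, then (7) holds with $\Lambda=T_{\max}$, and $\lambda_n\le T_{\max}^2$.

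**Proposition 1 (Uniform corpus reproducibility).** *Assume (7). For every finite or countable vocabulary, every evaluation distribution, and every $n\ge1$,*

$$
|\mathfrak D_n-\mathfrak D_n^{\rm poi}|\le C\,\frac{\lambda_n}{n}\,\mathcal E_n, \tag{9}
$$

$$
|\mathfrak D_n-\mathfrak D_n^{\rm lin}|\le C\,\lambda_n\,\mathcal E_n'. \tag{10}
$$

*Each of $\mathfrak D_n$, $\mathfrak D_n^{\rm poi}$, and $\mathfrak D_n^{\rm lin}$ is at most $C\mathcal E_n$. The constant $C$ depends only on $L,R,\alpha,\bar w,\Lambda$, and the distribution of $T$. If $T\le T_{\max}$, it can be chosen to depend only on $L,R,\alpha,\bar w,T_{\max}$.*

Appendix A gives the proof. Row $r$ has variance scale $B_r/D_r^2$. For bounded sources, (10) multiplies this scale by $1/D_r$, which is small only for frequent contexts. The bound (9) multiplies it by $1/n$ for every context.

For a fixed finite vocabulary, (7) is equivalent to $\mathbb ET^2<\infty$. Dominated convergence then gives $\lambda_n=o(n)$, and $\mathcal E_n'=O(n^{-2})$. So (10) gives Krishna's conclusion without boundedness or positivity. If $\mathbb ET^3<\infty$, the remainder is $O(n^{-2})$.

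For a fixed population with an infinite vocabulary, $\mathcal E_n\to0$ by dominated convergence. The Poisson law therefore has remainder $o(n^{-1})$ whenever $\lambda_n$ is bounded, whatever the token frequencies. Under matched evaluation, $\mathbb E_Q\mathbf 1\{r\in Q\}\le B_r/n$, so

$$
\alpha\,\mathcal E_n'\le\mathcal E_n\le2R\min\Big\{\frac Kn,\frac1{4\alpha}\Big\}. \tag{11}
$$

## 4 Calibration and Corpus-Size Response

Appendix B proves the three results of this section. Throughout, $0<q<1$.

### 4.1 The relative error is uniformly small

The scale $\mathcal E_n$ is the true order of the disagreement when a source's targets are not determined by its row total. We express this by requiring, for some $\eta>0$ and all queried rows,

$$
\mathbb E\,\frac{\|S_r-\mathbb E[S_r\mid Y_r]\|^2}{(1+Y_r)^2}\ge\eta\,\mathbb EY_r. \tag{12}
$$

**Proposition 2 (Relative calibration).** *Assume (7), (12), $\mathcal E_n>0$, and $\min_\delta|w_{\delta,\{\delta\}}|>0$. Then*

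$$
\Big|\frac{\mathfrak D_n}{\mathfrak D_n^{\rm poi}}-1\Big|\le\frac{C\lambda_n}{\eta\,n},
$$

*where $C$ may also depend on $q$ and $\min_\delta|w_{\delta,\{\delta\}}|$.*

### 4.2 No count-based formula has a better rate

Call a formula *count-based* if it depends on the source population only through the joint distribution of $(T,(S_r)_r)$. It may also use $n$, $p$, the weights, and the evaluation distribution. Both (4) and (6) are count-based. So are Krishna's multinomial law and any higher-order expansion in complete-source moments.

Fix $L,R,\alpha,q$, and $T_{\max}\ge3$. Let $\mathcal M_K$ contain all models with at most $K$ tokens, $T\le T_{\max}$, matched evaluation, any unigram, and weights in $[-1,1]$.

**Proposition 3 (Optimal rates).** *For all $K\ge3$ and $n\ge n_0$,*

$$
\sup_{\mathcal M_K}|\mathfrak D_n-\mathfrak D_n^{\rm lin}|\asymp\frac{K\wedge n}{n},
$$

$$
\sup_{\mathcal M_K}|\mathfrak D_n-\mathfrak D_n^{\rm poi}|
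\asymp\inf_{\widetilde{\mathfrak D}}\,\sup_{\mathcal M_K}|\mathfrak D_n-\widetilde{\mathfrak D}_n|
\asymp\frac{K\wedge n}{n^2}.
$$

*The infimum is over count-based formulas. The threshold $n_0$ and the implied constants depend only on $L,R,\alpha,q,T_{\max}$.*

*Moreover, take any length distribution with $\mathbb ET^2<\infty$ and $\mathbb ET^3=\infty$. There are two populations on at most three tokens, with this length distribution, such that no count-based formula has error $O(n^{-2})$ for both.*

The obstruction is the last source. Complete-source counts do not record the order of the chunks, but this order decides which chunks are retained.

### 4.3 Linearization overshoots under Zipf frequencies

The first-order law also fails for a standard fixed population.

**Proposition 4 (Limiting overshoot).** *Let the tokens be iid from $p$ and independent of $T$, with $\mathbb ET^2<\infty$ and matched evaluation. Suppose $p_b\sim\kappa b^{-1/\theta}$ as $b\to\infty$, where $\kappa>0$ and $0<\theta<1$. Suppose also that a nonzero weight is used with positive probability. Then, for some $c_*>0$,*

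$$
\mathfrak D_n^{\rm lin}\sim c_*\,n^{\theta-1},
\qquad
\mathfrak D_n\sim\mathfrak D_n^{\rm poi}\sim\rho(\theta,\alpha)\,c_*\,n^{\theta-1},
$$

*where*

$$
\rho(\theta,\alpha)=\frac{\alpha^\theta}{\Gamma(\theta)}\int_0^\infty u^{\theta-1}e^{-\alpha u}
\Big(\frac{u/2}{\sinh(u/2)}\Big)^2\Big(\frac{1-e^{-u}}u\Big)^{\theta}du\;<\;1. \tag{13}
$$

The factor $\rho$ does not depend on the radius, mask rate, weights, or lengths. As the Zipf exponent $1/\theta$ decreases to one, $\rho$ tends to $\alpha\sum_{j\ge1}(j+\alpha)^{-2}$. The overshoot $1/\rho-1$ is then about 55% at $\alpha=1$, 10% at $\alpha=5$, and 2.5% at $\alpha=20$.

For comparison, Krishna's independent-token simulations use exponent 1.05 and $\alpha=5$, and show overshoots of 7.3% and 3.5%. They have only 512 tokens, so the agreement is qualitative.

## 5 Discussion and Limitations

The first-order law approximates both the smoothed ratio and the sampling scheme. For rare contexts, the first approximation can change the answer by a constant factor. For bounded sources, the second costs only order $1/n$ on the variance scale. The Poisson law makes only the second approximation, and complete-source counts do not contain enough information to improve its rate.

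**Further applications.** The proof uses little about lag pairs. It needs a bounded number of rows per query, a bounded contribution from each chunk, and the moment bounds on sources. It therefore also covers fixed mixtures of smoothed tables with longer contexts, provided they are smoothed toward a fixed distribution.

**Limitations.** Our results concern population formulas, as does the theorem they extend. They do not control the error of estimating (5) from a small reference corpus, where unseen rows remain a problem. We have not optimized the constants and do not claim numerically tight bounds at a few thousand chunks. The lower bounds do not apply to formulas that use chunk order. We prove nothing about trained neural models.

## AI Use Statement

An AI model produced the results and text of this paper. No simulations were run, and the proofs have not been machine-checked.

# Appendix

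## A Exact Identities and Proof of Proposition 1

The positive constants $c$ and $C$ may change between occurrences. They have only the dependence allowed in Proposition 1.

**Poisson identities.** We use two facts about a corpus of $\operatorname{Poisson}(G_n)$ complete sources (Last and Penrose, 2017, Theorems 4.4 and 18.7).

- *Mecke's formula.* Take a function of $j$ sources and the rest of the corpus, and sum it over all ordered $j$-tuples of distinct sources. The expected sum is $G_n^j$ times the expected value at $j$ fresh sources and an independent Poisson corpus.
- *The Poincaré inequality.* The variance of a square-integrable statistic is at most $G_n$ times the mean squared change caused by adding one fresh source.

Indexing sources by $g$, we have

$$
\widehat P_r-p=\int_0^\infty e^{-u(N_r+\alpha)}\sum_gW_{g,r}\,du .
$$

Take the inner product of two such expressions and separate equal from distinct source indices. Mecke's formula and $\mathbb E e^{-uN_r-vN_{r'}}=e^{-G_n\mathbb E[1-\zeta]}$ give the double integral in (5). The same calculation for one row gives $\mathbb E\widehat P_r-p=\mu_r$. Fubini's theorem applies because $\sum_g\|W_{g,r}\|\le2N_r$. Hence (6) is exactly (3) for the Poisson corpus.

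**Reduction to a scalar statistic.** Fix any set $Q$ of at most $2R$ rows, with weights bounded by $\bar w$. Sums over $r$ now run over $Q$. Put

$$
\varepsilon=\sum_r\frac{B_r}{D_r^2}\le C,\qquad\varepsilon'=\sum_r\frac{B_r}{D_r^3}.
$$

We prove the proposition for this query, with $\varepsilon,\varepsilon'$ in place of $\mathcal E_n,\mathcal E_n'$. Averaging over queries then gives the result.

If $\sigma$ is a vector of independent uniform signs, then $\mathbb E_\sigma\langle\sigma,y\rangle^2=\|y\|^2$ for every summable $y$. It therefore suffices to treat $\langle\sigma,\widehat f_Q\rangle$, uniformly over fixed $\sigma$. Up to an additive constant, this is

$$
f(x)=\sum_rw_r\,\frac{V_r+\alpha\langle\sigma,p\rangle}{N_r+\alpha},
\qquad x=(N_r,V_r)_{r\in Q},
$$

evaluated at $V_r=\langle\sigma,\mathbf N_r\rangle$. We regard $f$ as a function on the convex cone $\mathcal C=\{x:|V_r|\le N_r\text{ for all }r\}$. We use the following notation.

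- $\xi=(Y_r,\langle\sigma,S_r\rangle)_r\in\mathcal C$ is the contribution of a source, and $\xi^{[l]}$ is that of its first $T\wedge l$ chunks.
- $\Theta_k$ is the contribution of the first $k$ chunks of the corpus.
- $\Pi_t$ is an independent compound Poisson process with rate $1/\tau$ and jumps distributed as $\xi$.
- $x_\circ=G_n\mathbb E\xi=\mathbb E\Pi_n$, and $A=\xi-Tx_\circ/n$, so that $\mathbb EA=0$.

Omitting the factor two, the quantities corresponding to (3), (6), and (4) are

$$
\operatorname{Var}f(\Theta_n),\qquad\operatorname{Var}f(\Pi_n),\qquad G_n\mathbb E(\nabla f(x_\circ)\cdot A)^2 .
$$

**Moments and derivatives.** We use the norm $|x|=\sum_r(|N_r|+|V_r|)/D_r$ and the induced norms on derivatives. This norm is equivalent to a weighted Euclidean norm, with constants depending only on $R$. Put $\chi=\sum_rY_r/D_r$ and $\bar T=T\wedge n$. Then $|\xi|\le2\chi$ and $|\xi^{[l]}|\le2\chi$.

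Sum the inequalities defining $\Lambda$ and $\lambda_n$ over $b$ and use (1). This gives

$$
\mathbb ET^2\le\Lambda\tau,\qquad\tau\le\Lambda,\qquad\mathbb E\bar T^3\le\lambda_n\tau. \tag{A.1}
$$

Since $Y_r\le LT$ and $n\mathbb EY_r=\tau B_r$, the same inequalities give

$$
n\mathbb E[T\chi]\le C,\quad n\mathbb E\chi^2\le C\varepsilon,\quad
n\mathbb E[\bar T^2\chi]\le C\lambda_n,\quad n\mathbb E[\bar T\chi^2]\le C\lambda_n\varepsilon. \tag{A.2}
$$

Let $\bar A=2\chi+T|x_\circ|/n$, so that $|A|\le\bar A$. As $D_r\le(L+\alpha)n$, we also have

$$
|x_\circ|\le C,\qquad|x_\circ|/n\le C\varepsilon,\qquad n\mathbb E\bar A^2\le C\varepsilon. \tag{A.3}
$$

Let $F=(f-f(x_\circ))^2$ and $\omega(x)=\max\{1,\max_rD_r/(N_r+\alpha)\}$. On $\mathcal C$, each partial derivative of order $j$ of the ratio for row $r$ is at most $j!\,(N_r+\alpha)^{-j}$ in absolute value. Hence, for $\varphi\in\{f,F\}$,

$$
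|\nabla^j\varphi(x)|\le C\omega(x)^j,\qquad0\le j\le4,\quad x\in\mathcal C. \tag{A.4}
$$

For $v\in\mathcal C$, define

$$
\Delta_v\Phi(x)=\Phi(x+v)-\Phi(x),\qquad
\mathcal L\Phi=\tau^{-1}\mathbb E\Delta_\xi\Phi,\qquad
[\Phi]=\max_{0\le j\le2}\,\sup_{\mathcal C}\frac{|\nabla^j\Phi|}{\omega^4}.
$$

Adding an element of $\mathcal C$ cannot increase $\omega$. Integrating (A.4) along segments therefore gives

$$
[\Delta_v\varphi]\le C|v|,\qquad[\Delta_v\Delta_{v'}\varphi]\le C|v||v'|,\qquad[\Delta_v\mathcal L\varphi]\le C|v|/n. \tag{A.5}
$$

Since $\omega=1$ on $x_\circ+\mathcal C$, we also get

$$
|\Delta_vf(x_\circ)-\nabla f(x_\circ)\cdot v|\le C|v|\,(|v|\wedge1). \tag{A.6}
$$

Finally, $f$ changes little when all counts are rescaled together. Writing $x_\circ=(B_r,V_r^\circ)_r$, direct differentiation gives

$$
|\nabla f(x_\circ)\cdot x_\circ|=\Big|\sum_rw_r\,\frac{\alpha\,(V_r^\circ-\langle\sigma,p\rangle B_r)}{D_r^2}\Big|\le C\varepsilon. \tag{A.7}
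$$

**Centered counts at a source boundary.** Let $t_j=T_1+\cdots+T_j$, with $t_0=0$. A centered count over $k$ chunks typically has size $\sqrt k$. We show that its mean on the event that a source ends at $k$ stays bounded.

**Lemma 1.** *Let $(T_g,Z_g)$ be iid, where $Z$ is real, $\mathbb EZ=0$, and $\mathbb E[T|Z|]<\infty$. Put*

$$
a_k=\mathbb E\sum_{j\ge0}\mathbf 1\{t_j=k\}(Z_1+\cdots+Z_j).
$$

*Then $|a_k|\le C_T\,\mathbb E[T|Z|]$, where $C_T$ depends only on the distribution of $T$. If $T\le T_{\max}$ and $|Z|\le Z_{\max}$, then $|a_k|\le\pi T_{\max}^2Z_{\max}$.*

*Proof.* Let $\phi(z)=\mathbb Ez^T$. For $|z|<1$,

$$
\sum_ka_kz^k=\frac{\mathbb E[Zz^T]}{(1-\phi(z))^2}=\frac{\Psi(z)}{1-\phi(z)},
\qquad
\Psi(z)=\frac{\mathbb E[Z(z^T-1)]}{1-\phi(z)}.
$$

The coefficients of $1/(1-\phi)$ are the probabilities $u_k=\Pr(t_j=k\text{ for some }j)$. So $|a_k|$ is at most $\|\Psi\|_1$, the sum of the absolute Taylor coefficients of $\Psi$.

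Let $d$ be the greatest common divisor of the support of $T$, and put $\gamma_T(z)=(1-z^T)/(1-z^d)$. Then $\Psi=-\mathbb E[Z\gamma_T]/\mathbb E\gamma_T$, and $\|\mathbb E[Z\gamma_T]\|_1\le\mathbb E[T|Z|]$. The denominator has summable coefficients. It has no zero in the closed unit disc, because it equals $\tau/d$ when $z^d=1$, and $\phi(z)\ne1$ otherwise. Wiener's lemma states that the reciprocal of such a series has absolutely summable coefficients. This proves the first bound.

For the second, let $z=e^{2\pi ix}$ with $x$ irrational. Then $\arg(1-z^t)=\pi(\{tx\}-\tfrac12)$, where braces denote the fractional part. For integers $1\le t,t'\le T_{\max}$, the number $t\{t'x\}+t'(1-\{tx\})$ is a positive integer. Hence $\{tx\}-\{t'x\}\le1-1/T_{\max}$. All the numbers $1-z^t$ thus lie in a sector of opening at most $\pi(1-1/T_{\max})$. Projecting onto its bisector gives

$$
|1-\phi(z)|\ge\sin\Big(\frac{\pi}{2T_{\max}}\Big)\,\mathbb E|1-z^T|\ge\frac{\mathbb E|1-z^T|}{T_{\max}}.
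$$

So $|\Psi|\le T_{\max}Z_{\max}$ on a dense subset of the unit circle. After common factors are cancelled, $\Psi$ is a rational function of degree at most $T_{\max}$ with no pole in the closed disc. Also $\Psi(0)=0$.

We finish with a known way to bound the coefficients of a rational function. Hardy's inequality states that $\sum_{j\ge0}|c_j|/(j+1)\le\frac12\int_{|z|=1}|\sum_jc_jz^j|\,|dz|$ for a series analytic on the closed disc (Duren, 1970, Chapter 3). Spijker's lemma states that a rational function $\Psi$ of degree $m$ with no pole on the circle satisfies $\int_{|z|=1}|\Psi'|\,|dz|\le2\pi m\max_{|z|=1}|\Psi|$. Applying Hardy's inequality to $\Psi'$ and then Spijker's lemma gives $\|\Psi\|_1\le\pi T_{\max}^2Z_{\max}$. ∎

Let $I_k=\mathbf 1\{t_j=k\text{ for some }j\}$. Each coordinate of $A$ is at most $2LT$ in absolute value. By Lemma 1, each coordinate of $\mathbb E[I_k(\Theta_k-kx_\circ/n)]$ is therefore at most $C$ in absolute value. For $k\le n$, the coordinates of row $r$ are also at most $CB_r$, because $\mathbb EN_r(\Theta_k)\le k\mathbb EY_r\le\tau B_r$. Since $B_r\wedge1\le(1+\alpha)B_r/D_r$, we obtain

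$$
\big|\mathbb E[I_k(\Theta_k-kx_\circ/n)]\big|\le C\varepsilon. \tag{A.8}
$$

**Hybrid corpora.** Call the query *sparse* if every $B_r<1$, and *dense* otherwise. Set $h=\infty$ in the sparse case and $h=n/4$ in the dense case. Define

$$
\begin{aligned}
\Omega&=\{t_j-j\tau\le h\text{ for all }j\le n\},\\
J_k&=\mathbf 1\{\text{for some }j,\ t_j=k\text{ and }t_i-i\tau\le h\text{ for all }i\le j\}.
\end{aligned}
$$

We claim that

$$
\Pr(\Omega^c)+n\Pr(T>h)\le C\lambda_n\varepsilon/n\le C\varepsilon. \tag{A.9}
$$

The left side is zero in the sparse case. In the dense case, some row has $1\le B_r\le Ln$, so $\varepsilon\ge c/n$. Markov's inequality gives $n\Pr(T>n/4)\le64\,\mathbb E\bar T^3/n^2$. If none of the first $n$ sources is longer than $n$, then $t_j-j\tau\le\sum_{g\le j}(\bar T_g-\mathbb E\bar T)$ for $j\le n$. By Doob's inequality for fourth moments, one of these sums exceeds $n/4$ with probability at most

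$$
Cn^{-4}\{n\mathbb E\bar T^4+n^2(\mathbb E\bar T^2)^2\}\le C\lambda_n/n^2 .
$$

This proves (A.9).

The hybrid $\Xi_{k,s}=\Theta_k+\Pi_{n-k-s}$ consists of $k$ actual chunks and a Poisson continuation. Its nominal size is $n-s$.

**Lemma 2.** *For integers $0\le k<n$ and real $0\le s\le(n-k)\wedge h$,*

$$
\big|\mathbb E[J_k\{\Phi(\Xi_{k,s})-\Phi(x_\circ)\}]\big|\le C\,[\Phi]\,(1+s)\,\varepsilon .
$$

*In particular, $|\mathbb E\Phi(\Pi_n)-\Phi(x_\circ)|\le C[\Phi]\varepsilon$. In the sparse case, this last bound also holds with $\Theta_n$ in place of $\Pi_n$.*

*Proof.* In the sparse case $\omega\le1+1/\alpha$, so $\Phi$ has Lipschitz constant at most $C[\Phi]$. The quantities $\mathbb E|\Xi_{k,s}|$, $\mathbb E|\Theta_n|$, and $|x_\circ|$ are at most $C\sum_rB_r\le C\varepsilon$. This proves the claims in that case.

In the dense case, put $t=n-k-s$ and $\Xi=\Xi_{k,s}$, and write

$$
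y=\Xi-x_\circ=(\Theta_k-kx_\circ/n)+(\Pi_t-\mathbb E\Pi_t)-sx_\circ/n .
$$

The first term differs from the martingale sum $\sum_{g\le k}\mathbf 1\{t_{g-1}<k\}A_g$ by at most $\max_{g\le k}\bar A_g$ in norm. By (A.2) and (A.3), each of the first two terms has second moment at most $C\varepsilon$. The third has norm at most $C\min\{1,s\varepsilon\}$.

For the mean, use (A.8), the independence of $\Pi_t$, and $0\le I_k-J_k\le\mathbf 1_{\Omega^c}$. Cauchy–Schwarz and (A.9) give

$$
\begin{aligned}
\mathbb E|y|^2&\le C(1+s)\varepsilon,\\
|\mathbb E[J_ky]|&\le C\varepsilon+C\sqrt{\varepsilon\Pr(\Omega^c)}+Cs\varepsilon\le C(1+s)\varepsilon.
\end{aligned} \tag{A.10}
$$

Next we control the events $\mathcal B_r=\{N_r(\Xi)+\alpha<D_r/4\}$. If $J_k=1$, then $\Theta_k$ contains at least $j_0=\lceil(k-n/4)_+/\tau\rceil$ complete sources. So $N_r(\Xi)$ is at least

$$
N'=\sum_{g\le j_0}Y_{g,r}+N_r(\Pi_t).
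$$

Because $s\le n/4$, we have $\mathbb EN'\ge B_r/2$. Take $u=1/(2L\Lambda)$. Since $\mathbb EY_r^2\le L\Lambda\mathbb EY_r$, we have $1-\mathbb Ee^{-uY_r}\ge\frac34u\mathbb EY_r$. Hence $\mathbb Ee^{-uN'}\le e^{-3uB_r/8}$ and $\Pr(N'<B_r/4)\le e^{-uB_r/8}$. The event $\mathcal B_r$ implies $N_r(\Xi)<B_r/4$, and it is empty unless $B_r>3\alpha$. Therefore

$$
D_r^4\,\mathbb E[J_k\mathbf 1_{\mathcal B_r}]\le CB_r/D_r^2. \tag{A.11}
$$

If no $\mathcal B_r$ occurs, then $\omega\le4$ on the segment from $x_\circ$ to $\Xi$, and we use Taylor's theorem. Otherwise $|y|\ge3/4$ and $\omega(\Xi)^4\le\sum_r(D_r/\alpha)^4\mathbf 1_{\mathcal B_r}$, and we bound each term separately. In both cases,

$$
|\Phi(\Xi)-\Phi(x_\circ)-\nabla\Phi(x_\circ)\cdot y|\le C[\Phi]\Big(|y|^2+\sum_rD_r^4\mathbf 1_{\mathcal B_r}\Big).
$$

Multiply by $J_k$ and apply (A.10) and (A.11). The statement for $\Pi_n$ is the case $k=s=0$. ∎

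**Replacing sources one at a time.**

**Lemma 3.** *Let $\varphi\in\{f,F\}$ and $\beta\ge0$. Suppose that, for all $v\in\mathcal C$,*

$$
|\Delta_v\varphi(x_\circ)|+n|\Delta_v\mathcal L\varphi(x_\circ)|\le C(\beta|v|+|v|^2). \tag{A.12}
$$

*Then $|\mathbb E\varphi(\Theta_n)-\mathbb E\varphi(\Pi_n)|\le C(\beta+\lambda_n\varepsilon)/n$.*

*Proof.* Put $\varphi_t(x)=\mathbb E\varphi(x+\Pi_t)$. The operator $\mathcal L$ is bounded on bounded functions and commutes with $\Delta_v$, and $\varphi_t=e^{t\mathcal L}\varphi$. Write $l=n-k$ and $\beta_s=\beta+(1+s)\varepsilon$. For $0\le s\le l\wedge h$, Lemma 2, (A.5), and (A.12) give

$$
\big|\mathbb E[J_k\Delta_v\varphi_{l-s}(\Theta_k)]\big|+n\big|\mathbb E[J_k\Delta_v\mathcal L\varphi_{l-s}(\Theta_k)]\big|\le C(\beta_s|v|+|v|^2). \tag{A.13}
$$

Averaging over $v=\xi$ and using (A.2) gives

$$
n\big|\mathbb E[J_k\mathcal L\varphi_{l-s}(\Theta_k)]\big|+n^2\big|\mathbb E[J_k\mathcal L^2\varphi_{l-s}(\Theta_k)]\big|\le C\beta_s. \tag{A.14}
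$$

Consider the bounded sequence $m_j=\varphi_{n-(t_j\wedge n)}(\Theta_{t_j\wedge n})$. Stop it at the first $j$ with $t_j\ge n$ or $t_j-j\tau>h$. This index is at most $n$. The initial value is $\mathbb E\varphi(\Pi_n)$, and the stopped value equals $\varphi(\Theta_n)$ on $\Omega$. Summing the expected increments gives

$$
\mathbb E\varphi(\Theta_n)-\mathbb E\varphi(\Pi_n)=\sum_{k=0}^{n-1}\mathbb E[J_k\mathcal R_{n-k}(\Theta_k)]+O(\lambda_n\varepsilon/n), \tag{A.15}
$$

where

$$
\mathcal R_l(x)=\mathbb E\varphi_{l-T'}(x+\xi')-\varphi_l(x),
\qquad l'=l\wedge\lfloor h\rfloor,\quad T'=T\wedge l',\quad\xi'=\xi^{[l']}.
$$

Here the expectation is over a fresh source. The exact increment has $l$ in place of $l'$, and the two versions agree when $T\le h$. Thus (A.9) bounds both the cost of this change and the contribution of $\Omega^c$.

Integrating $\partial_t\varphi_t=\mathcal L\varphi_t$ twice gives

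$$
\begin{aligned}
\varphi_{l-T'}(x+\xi')-\varphi_l(x)
&=\Delta_{\xi'}\varphi_l(x)-T'\mathcal L\varphi_l(x)\\
&\quad+\int_0^{T'}\big\{(T'-s)\mathcal L^2\varphi_{l-s}(x)-\Delta_{\xi'}\mathcal L\varphi_{l-s}(x)\big\}\,ds .
\end{aligned}
$$

By the definition of $\mathcal L$, we have $\mathbb E[\Delta_\xi\varphi_l-T\mathcal L\varphi_l]=0$. Subtracting this identity gives $\mathcal R_l=\mathcal R_l^{(1)}+\mathcal R_l^{(2)}$, where

$$
\begin{aligned}
\mathcal R_l^{(1)}&=\mathbb E\big[\mathbf 1\{T>l'\}\{\Delta_{\xi'}\varphi_l-\Delta_\xi\varphi_l+(T-l')\mathcal L\varphi_l\}\big],\\
\mathcal R_l^{(2)}&=\mathbb E\int_0^{T'}\big\{(T'-s)\mathcal L^2\varphi_{l-s}-\Delta_{\xi'}\mathcal L\varphi_{l-s}\big\}\,ds .
\end{aligned}
$$

We condition on the fresh source and apply (A.13) and (A.14). At most $4\bar T$ values of $l\in\{1,\ldots,n\}$ satisfy $l'<T$. By (A.1) and (A.2), the total contribution of the terms $\mathcal R^{(1)}_l$ to (A.15) is therefore at most

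$$
C\,\mathbb E\big[\bar T\{(\beta+\varepsilon)(\chi+T/n)+\chi^2\}\big]\le C(\beta+\lambda_n\varepsilon)/n .
$$

In $\mathcal R_l^{(2)}$ we have $T'\le\bar T$ and $1+s\le2\bar T$. Each of these $n$ terms contributes at most

$$
C\,\mathbb E\Big[\frac{\bar T^2(\beta+\bar T\varepsilon)}{n^2}+\frac{\bar T\{(\beta+\bar T\varepsilon)\chi+\chi^2\}}{n}\Big]\le\frac{C(\beta+\lambda_n\varepsilon)}{n^2}.
$$

Summing proves the lemma. ∎

**Output variance.** By (A.5), $f$ satisfies (A.12) with $\beta=1$. We now show that $F$ satisfies it with $\beta=\varepsilon$.

First, $\Delta_vF(x_\circ)=(\Delta_vf(x_\circ))^2\le C|v|^2$. Next, let $d_1=\Delta_vf(x_\circ)$, $d_2=\Delta_\xi f(x_\circ)$, and $d_3=\Delta_v\Delta_\xi f(x_\circ)$. Then

$$
\Delta_v\Delta_\xi F(x_\circ)=2d_1d_2+d_3(2d_1+2d_2+d_3).
$$

We have $|d_1|\le C|v|$, $|d_2|\le C\chi$, and $|d_3|\le C|v|(\chi\wedge1)$. Since $\mathbb E\xi=\tau x_\circ/n$, equations (A.2), (A.6), and (A.7) give $|\mathbb Ed_2|\le C\varepsilon/n$. Hence

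$$
n|\Delta_v\mathcal LF(x_\circ)|\le C|v|\varepsilon+Cn\,\mathbb E[\,|v|\chi(|v|+\chi)\,]\le C(\varepsilon|v|+|v|^2).
$$

Put $e_\Theta=\mathbb Ef(\Theta_n)-f(x_\circ)$ and $e_\Pi=\mathbb Ef(\Pi_n)-f(x_\circ)$. Lemma 3 now gives

$$
|\mathbb EF(\Theta_n)-\mathbb EF(\Pi_n)|\le C\lambda_n\varepsilon/n,
\qquad
|e_\Theta-e_\Pi|\le C(1+\lambda_n\varepsilon)/n .
$$

Lemma 2 gives $|e_\Pi|\le C\varepsilon$. We also have $|e_\Theta|\le C\varepsilon$. In the sparse case this is part of Lemma 2. In the dense case it follows from the last display, since $1/n\le C\varepsilon$ and $\lambda_n\le\Lambda n$. So $|e_\Theta^2-e_\Pi^2|\le C\lambda_n\varepsilon/n$.

Now $\operatorname{Var}f(\Theta_n)=\mathbb EF(\Theta_n)-e_\Theta^2$, and likewise for $\Pi_n$. Therefore

$$
|\operatorname{Var}f(\Theta_n)-\operatorname{Var}f(\Pi_n)|\le C\lambda_n\varepsilon/n, \tag{A.16}
$$

which proves (9).

Lemma 2 also gives $\operatorname{Var}f(\Pi_n)\le\mathbb EF(\Pi_n)\le C\varepsilon$. The same upper bound holds for $\operatorname{Var}f(\Theta_n)$ by (A.16), and for the linearized variance by (A.3).

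**Linearization error.** Let $\ell(x)=\nabla f(x_\circ)\cdot x$ and $\tilde f=f-\ell$. By (A.7), $|\ell(A)-\ell(\xi)|\le CT\varepsilon/n$. Since $\operatorname{Var}\ell(\Pi_n)=G_n\mathbb E\ell(\xi)^2$, equations (A.1) and (A.2) give

$$
|G_n\mathbb E\ell(A)^2-\operatorname{Var}\ell(\Pi_n)|\le C\varepsilon/n. \tag{A.17}
$$

Let $\Phi=\Delta_vf-\Delta_vf(x_\circ)$. By (A.4), $|\nabla^j\Phi|\le C|v|\,\omega^{j+1}$ for $j\le2$. Hence $[\Phi]\le C|v|$ and $[\Phi^2]\le C|v|^2$. Apply Lemma 2 to both functions and use (A.6) to obtain

$$
\begin{aligned}
|\mathbb E\Delta_v\tilde f(\Pi_n)|&\le C|v|\{\varepsilon+(|v|\wedge1)\},\\
\mathbb E(\Delta_v\tilde f(\Pi_n))^2&\le C|v|^2\{\varepsilon+(|v|\wedge1)\}.
\end{aligned}
$$

Mecke's formula and the Poincaré inequality give

$$
\operatorname{Cov}(\ell(\Pi_n),\tilde f(\Pi_n))=G_n\mathbb E[\ell(\xi)\Delta_\xi\tilde f(\Pi_n)],
\qquad
\operatorname{Var}\tilde f(\Pi_n)\le G_n\mathbb E(\Delta_\xi\tilde f(\Pi_n))^2 .
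$$

Consequently,

$$
|\operatorname{Var}f(\Pi_n)-\operatorname{Var}\ell(\Pi_n)|
\le C\varepsilon^2+Cn\sum_r\frac{\mathbb E[Y_r^2(Y_r\wedge D_r)]}{D_r^3}\le C\lambda_n\varepsilon' .
$$

The last step uses $\varepsilon^2\le2R\varepsilon'$ and $Y_r(Y_r\wedge D_r)\le CT\bar T$. Since $\varepsilon/n\le C\varepsilon'$, combining this bound with (A.16) and (A.17) proves (10). This completes the proof of Proposition 1. ∎

## B Proofs of the Calibration Results

### B.1 Relative error

Let $v_r(y)=\operatorname{Var}(S_r\mid Y_r=y)$. In a Poisson corpus, condition on the number of sources and on their totals $Y_{g,r}$. The conditional variance of $\widehat P_r$ is $\sum_gv_r(Y_{g,r})/(N_r+\alpha)^2$. Mecke's formula, Jensen's inequality, and (12) give

$$
c_n(r,r)\ge G_n\,\mathbb E\frac{v_r(Y_r)}{(D_r+Y_r)^2}\ge(\alpha\wedge1)^2\,\eta\,\frac{B_r}{D_r^2}.
$$

Suppose positions $i$ and $i-\delta$ both lie in the chunk. With probability at least $q^{2R}(1-q)$, position $i$ is hidden and $\mathcal A_i=\{\delta\}$. So

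$$
\mathbb E_Q\mathbf 1\{Q=\{r\}\}\ge L^{-1}q^{2R}(1-q)\,\mathbb E_Q\mathbf 1\{r\in Q\}.
$$

Every query contributes a nonnegative variance to (6). Keeping only the one-row queries gives $\mathfrak D_n^{\rm poi}\ge c\eta\mathcal E_n$. Proposition 2 now follows from (9). ∎

### B.2 Optimal rates

The upper bounds in Proposition 3 follow from (9)–(11).

For the lower bounds, we use $K_0\ge2$ ordinary tokens and a padding token $*$. Every chunk has the form $(*,\ldots,*,b,a)$ with $b$ and $a$ ordinary. The unigram $p$ is uniform on the ordinary tokens. Offset $1$ always has weight one, and all other offsets have weight zero. Then

$$
\mathfrak D_n=2\sum_b\nu_b\operatorname{Var}\widehat P_{(1,b)},\qquad\nu_b=\mathbb E_Q\mathbf 1\{(1,b)\in Q\},
$$

where the sum includes $b=*$. For ordinary $b$, we have $\nu_b\ge L^{-1}q(1-q)\Pr(X_{L-2}=b)$.

**Two orders of the same chunks.** A source draws $T$ and, independently, three iid uniform ordinary tokens $b,a,a'$. It contains $\lceil T/2\rceil$ chunks ending in $(b,a)$ and $\lfloor T/2\rfloor$ chunks ending in $(b,a')$. Population I lists all chunks of the first kind first. Population II alternates the two kinds, starting with the first. The populations have the same complete-source counts and the same matched evaluation distribution. Every count-based formula gives them the same value.

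The row $(1,*)$ has the same distribution in both. For an ordinary context $b$, condition on all source lengths and contexts $b_g$. Suppose source $g$ retains $k_g$ and $k_g'$ chunks of the two kinds. Then $\widehat P_{(1,b)}$ has conditional mean $p$ and conditional variance

$$
\Big(1-\frac1{K_0}\Big)\frac{\sum_{g:\,b_g=b}(k_g^2+k_g'^2)}{(N_{(1,b)}+\alpha)^2}.
$$

Only the last source differs between the populations. Alternation minimizes $k_g^2+k_g'^2$, so the difference is nonnegative.

Consider the event that the last source starts after $n-j$ chunks, has length at least $2j-1$, and has context $b$, where $j\ge2$. Its probability is $u_{n-j}\Pr(T\ge2j-1)/K_0$, with $u_k$ as in Lemma 1. On this event, the numerators differ by $2\lceil j/2\rceil\lfloor j/2\rfloor\ge j^2/3$. The conditional mean of $N_{(1,b)}$ is at most $n/K_0+j$. Jensen's inequality gives

$$
\mathfrak D_n^{\rm I}-\mathfrak D_n^{\rm II}\ge c\sum_{j=2}^nu_{n-j}\Pr(T\ge2j-1)\,\frac{j^2}{K_0\,(n/K_0+j+\alpha)^2}. \tag{B.1}
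$$

Any count-based formula errs by at least half this amount on one of the two populations.

Let $T$ be uniform on $\{1,3\}$. Then $u_0=1$, $u_1=1/2$, $u_2=1/4$, and $u_k=(u_{k-1}+u_{k-3})/2$ for $k\ge3$. So $u_k\ge1/4$ for all $k$. With $K_0=(K-1)\wedge n$, the term $j=2$ in (B.1) is at least $c(K\wedge n)/n^2$. This proves the minimax lower bound.

For the moment claim, take $K_0=2$ and the given length distribution. Let $d$ be the greatest common divisor of its support. The renewal theorem gives $u_{md}\to d/\tau$ as $m\to\infty$ (Erdős et al., 1949). As $n\to\infty$ through multiples of $d$, (B.1) and Fatou's lemma give

$$
\liminf n^2(\mathfrak D_n^{\rm I}-\mathfrak D_n^{\rm II})\ge c\sum_{j\ge2,\ d\mid j}j^2\Pr(T\ge2j-1).
$$

The sum is infinite when $\mathbb ET^3=\infty$.

**The first-order law.** Take $T=1$ and $K_0=(K-1)\wedge n$. Let $a$ be uniform and independent of $b$. Give $K_0-1$ contexts probability $1/(2n)$ each, and give the remaining mass to the last ordinary context.

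Each rare row has $B_r=1/2$. Its variance is

$$
\Big(1-\frac1{K_0}\Big)\,\mathbb E\frac{N_r}{(N_r+\alpha)^2}\le\frac{1-1/K_0}{2(1+\alpha)^2},
$$

whereas (4) assigns it the variance $(1-1/K_0)/\{2(\frac12+\alpha)^2\}$. At most two other rows are queried with nonzero weight. Each has $B_r\ge n/2$, so the one-row version of (10) bounds its error by $C/n^2$. Hence

$$
\mathfrak D_n^{\rm lin}-\mathfrak D_n\ge cK_0/n-C/n^2 .
$$

For $n\ge n_0$, this completes the proof of Proposition 3. ∎

### B.3 Zipf frequencies

Constants in this subsection may depend on the population. Write $\psi(x)=x/(x+\alpha)^2$, and let $\bar\psi(x)=\mathbb E\psi(N)$ for $N\sim\operatorname{Poisson}(x)$. Put $L_\delta=L-|\delta|$.

For $r=(\delta,b)$, we have $\mathbb E[Y_r\mid T]=TL_\delta p_b$. So $B_r=nL_\delta p_b$, condition (7) holds, and $\lambda_n=\mathbb E[T^2(T\wedge n)]/\tau=o(n)$. Also $P_r=p$ and $\dot P_r=W_r/D_r$.

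**A single rare row.** Suppose $n\to\infty$ and $B_r\to x\in(0,\infty)$. Tokens at distinct positions are independent, so

$$
G_n\mathbb E[Y_r^2\mathbf 1\{Y_r\ge2\}]\le2G_n\mathbb E[Y_r(Y_r-1)]\le Cnp_b^2\to0 .
$$

Let $e_a$ be the one-hot vector of token $a$. The identity $G_n\mathbb ES_r=B_rp$ now gives $\sum_a|G_n\Pr(S_r=e_a)-xp_a|\to0$. In the Poisson corpus, $\mathbf N_r$ therefore converges in total variation to the counts of $\operatorname{Poisson}(x)$ iid draws from $p$. Since $\widehat P_r$ is bounded, its variance converges. The same two estimates give the limit of the linearized variance. We obtain

$$
c_n(r,r)\to(1-\|p\|^2)\,\bar\psi(x),
\qquad
G_n\mathbb E\|\dot P_r\|^2\to(1-\|p\|^2)\,\psi(x). \tag{B.2}
$$

By the one-row version of Proposition 1, both quantities are at most $C\psi(B_r)$ for all $n$ and $r$.

**Different offsets.** Evaluation contexts at different offsets are independent. By Cauchy–Schwarz, the terms with $r\ne r'$ contribute at most $C\big(\sum_bp_b\sqrt{\psi(np_b)}\big)^2$ to either law. Choose $\gamma$ with

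$$
(1-\theta)/2<\gamma<\min\{1/2,\,1-\theta\}.
$$

Then $\sqrt{\psi(x)}\le Cx^{-\gamma}$ and $\sum_bp_b^{1-\gamma}<\infty$. These terms are therefore $O(n^{-2\gamma})=o(n^{\theta-1})$.

**Summing over contexts.** The remaining part of (6) is $\sum_\delta\varpi_\delta\sum_bp_b\,c_n(r,r)$, where $r=(\delta,b)$. The constants $\varpi_\delta\ge0$ depend only on the masks and weights, and they are not all zero. The same constants occur in (4).

Set $b=\lceil yn^\theta\rceil$ to write the inner sum as an integral over $y>0$. Then $np_b\to\kappa y^{-1/\theta}$, and $np_b\psi(B_r)\le C\min\{1,y^{-2/\theta}\}$. Dominated convergence, (B.2), and the substitution $x=L_\delta\kappa y^{-1/\theta}$ give

$$
n^{1-\theta}\sum_bp_b\,c_n(r,r)\to(1-\|p\|^2)\,\theta\kappa^\theta L_\delta^{\theta-1}\int_0^\infty x^{-\theta}\bar\psi(x)\,dx .
$$

The same limit holds for the first-order law with $\psi$ in place of $\bar\psi$. The domination also gives $\mathcal E_n=O(n^{\theta-1})$. Since $\lambda_n=o(n)$, equation (9) implies $\mathfrak D_n\sim\mathfrak D_n^{\rm poi}$.

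**The ratio.** We have

$$
\psi(x)=x\int_0^\infty ue^{-\alpha u-xu}\,du,
\qquad
\bar\psi(x)=x\int_0^\infty ue^{-(\alpha+1)u-x(1-e^{-u})}\,du .
$$

Integrating against $x^{-\theta}$ and using Tonelli's theorem gives

$$
\frac{\int_0^\infty x^{-\theta}\bar\psi(x)\,dx}{\int_0^\infty x^{-\theta}\psi(x)\,dx}
=\frac{\alpha^\theta}{\Gamma(\theta)}\int_0^\infty ue^{-(\alpha+1)u}(1-e^{-u})^{\theta-2}\,du .
$$

This equals (13). There, a gamma density is multiplied by two factors that lie strictly between zero and one. Hence $0<\rho(\theta,\alpha)<1$, which proves Proposition 4. ∎
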